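# LOCALITY OF THE POSTERIOR IN CONDITIONAL DENSITY ESTIMATION BY KERNEL STICK-BREAKING MIXTURES

Claude

*Autonomous unpublished manuscript*

This paper studies kernel stick-breaking mixtures with Gaussian kernels and component-specific bandwidths. We show that the posterior of the conditional distribution at a given covariate value contracts at a rate determined by the data-generating process near that value. Responses elsewhere may be arbitrary, provided they are independent of the nearby ones. Locally, we impose Hölder and tail conditions on the conditional density and a doubling condition on the covariate distribution. When each component is a Dirichlet process mixture of normals with the scale of its kernel, and inverse bandwidths have a gamma-type prior, the rate in total variation is adaptive and minimax up to a logarithmic factor. When the components are single normals and the true density is a normal convolution, we obtain a polynomial rate for the conditional distribution function, which is minimax up to a factor $n^{o(1)}$ for a suitable bandwidth prior. An example shows that a normalized kernel mixture with a common scale is not local.

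## 1. INTRODUCTION

A conditional density is usually estimated in order to be used at particular covariate values: the characteristics of one worker, or the state of one market. Two properties of an estimator then matter. It should be accurate at the value of interest, and its accuracy there should not depend on what happens far away. Kernel smoothers with compactly supported kernels have the second property by construction. It is far from clear that a Bayesian mixture has it, since every component enters the likelihood of every observation.

Norets and Pelenis (2014) asked which covariate dependent mixtures can be relied on in large samples. They proved posterior consistency for normalized kernel mixtures and for the kernel stick-breaking (KSB) mixtures of Dunson and Park (2008). They left rates of convergence open and pointed to bounded covariates as a hard assumption to remove. Their figures display the posterior at three fixed covariate values, whereas their theorems concern distances integrated over the covariates.

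Later work has also used integrated distances. Pati, Dunson, and Tokdar (2013) prove consistency for probit stick-breaking mixtures. Norets and Pati (2017) obtain adaptive, nearly minimax rates for normalized kernel mixtures, with an extension to unbounded covariates. Shen and Ghosal (2016) and Norets and Stenborg Petterson (2026) obtain adaptive rates for series priors. Such results require a well-behaved data-generating process (DGP) on the whole covariate space, and their rates are set by its global smoothness.

There is a smaller literature on stronger losses. Giné and Nickl (2011), Castillo (2014), Hoffmann, Rousseau, and Schmidt-Hieber (2015), and Scricciolo (2016) study contraction in the supremum norm, and the last of these includes unconditional normal mixtures. The closest Bayesian work is Ročková and Rousseau (2024). They prove adaptation to local smoothness for tree and spike-and-slab priors in Gaussian regression, and they show that it fails for several Gaussian process priors. These papers also assume a correct model on the whole domain. On the frequentist side, Bertin, Lacour, and Rivoirard (2016) construct adaptive estimators of a conditional density at a fixed covariate value. A recent preprint (arXiv:2612.29396) proves local adaptation of maximum likelihood in unconditional mixtures by perturbing the mixing distribution locally.

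We show that the KSB posterior is local, and we make four contributions. First, we prove a local counterpart of the general theorems of Schwartz (1965) and Ghosal, Ghosh, and van der Vaart (2000). It needs no global Kullback-Leibler condition. Second, we apply it to KSB mixtures whose components are Dirichlet process mixtures of normals. Under local smoothness, tail, and design conditions, the posterior at a point $x_0$ contracts at the local minimax rate up to a logarithmic factor. If the covariate density is positive and continuous at $x_0$, this rate is $n^{-\beta/(2\beta+d+1)}$, where $d$ is the number of covariates and $\beta>0$ is the unknown smoothness near $x_0$. Elsewhere the responses may have atoms, heavy tails, or gross errors. Third, we obtain local rates for the conditional distribution function under the KSB prior in Section 4 of Norets and Pelenis (2014), when the true density is a normal convolution. Fourth, we show that the model of Norets and Pati (2017) can be inconsistent at every covariate value because of the responses in one region. Locality therefore distinguishes among specifications in a way that integrated rates do not.

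The argument starts from Propositions 4.1 and 4.2 of Norets and Pelenis (2014). They approximate the true density with finitely many initial sticks and discard the remaining sticks by an inequality. We keep the remainder, which is an independent copy of the whole prior. The initial sticks repair the fit near $x_0$, and the copy accounts for all the other data. This leads to a comparison between the posterior and the posterior computed with a random set of nearby observations left out.

Section 2 gives the setup and the general theorem. Sections 3 and 4 treat the two types of components. Section 5 contains lower bounds and the counterexample, and Section 6 discusses limitations. Longer proofs are in Appendix A.

## 2. THE NOTION OF LOCAL POSTERIOR CONTRACTION

Let $X\subset R^d$ be a product of closed intervals, possibly unbounded, and let $B(x,t)=\{x'\in X:\|x'-x\|\le t\}$. Write $\phi_\sigma$ for the $N(0,\sigma^2)$ density. A KSB mixture for a real response $y$ is

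$$p(y|x,\theta)=\sum_{j=1}^\infty\pi_j(x)\psi_j(y),\qquad \pi_j=V_j\prod_{k<j}(1-V_k),\qquad V_j(x)=\alpha_j e^{-\|x-q_j\|^2/s_j^2}. \tag{2.1}$$

The components $\psi_j$ are random densities, specified in Sections 3 and 4. Under the prior $\Pi$, the sticks $\theta_j=(\alpha_j,q_j,s_j,\psi_j)$ are independent and identically distributed (i.i.d.).

**Assumption 2.1.** The variables $\alpha_j$, $q_j$, and $s_j$ are independent, and

(i) $\alpha_j$ has a beta distribution;

(ii) $q_j$ has a density that is bounded away from zero on bounded subsets of $X$;

(iii) $1/s_j$ has a positive continuous density on $(0,\infty)$ that lies between $e^{-c_2\Psi(t)}$ and $e^{-c_1\Psi(t)}$ for large $t$, where $c_1,c_2>0$. Either $\Psi(t)=t^\kappa$ for some $\kappa>0$, or $\Psi(t)=\exp(\sqrt{\log t})$, in which case we set $\kappa=0$.

A gamma prior on $1/s_j$ has $\kappa=1$. An exponential prior on $s_j^{-2}$ has $\kappa=2$.

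Fix $\rho\in(0,1]$ such that every side of $X$ has length at least $2\rho$. Fix $L\ge2$ and $x_0\in X$ with $\|x_0\|\le L$, and let $U=B(x_0,\rho)$.

**Assumption 2.2.**

(i) The covariates $x_1,\dots,x_n$ are i.i.d. with law $\nu$, where $\nu(U)\ge1/L$ and $\nu(B(x,2t))\le L\nu(B(x,t))$ for $x\in U$ and $0<t\le\rho$.

(ii) Given the covariates, the responses $y_i$ with $x_i\in U$ are independent with densities $f_0(\cdot|x_i)$. They are jointly independent of the other responses, whose distribution is arbitrary and may depend on $n$.

The doubling condition in (i) allows the covariate density to be discontinuous, or to vanish or diverge like a power. The point $x_0$ may be on the boundary of $X$.

For $\beta\in[1/L,L]$, let $\lfloor\beta\rfloor$ be the largest integer strictly below $\beta$. Let $\mathcal H(\beta,L)$ be the set of conditional densities $f$ on $R\times U$ that have continuous derivatives up to order $\lfloor\beta\rfloor$ and satisfy, for $z=(y,x)$ and $\|z'-z\|\le1$,

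$$\begin{aligned}
|D^kf(z)|&\le L(1+|y|)^Lf(z), && |k|\le\lfloor\beta\rfloor,\\
|D^kf(z')-D^kf(z)|&\le L(1+|y|)^L\{f(z)+f(z')\}\|z'-z\|^{\beta-\lfloor\beta\rfloor}, && |k|=\lfloor\beta\rfloor,\\
f(z)&\le L\exp(-|y|^{1/L}).
\end{aligned} \tag{2.2}$$

The first two conditions hold when the local $\beta$-Hölder norm of $\log f$ grows polynomially in $y$, as in Kruijer, Rousseau, and van der Vaart (2010).

The amount of data near $x_0$ is summarized by

$$h_n=\inf\{h>0:\ n\,\nu(B(x_0,h))\,h^{2\beta+\kappa}\ge1\}. \tag{2.3}$$

If $\nu(B(x_0,t))\asymp t^{d_0}$, then $h_n^\beta\asymp n^{-\beta/(2\beta+d_0+\kappa)}$. Schmidt-Hieber and Zamolodtchikov (2024) describe local rates for least squares in a similar way.

Throughout, $\ell=\log n$ and $n$ is sufficiently large. The positive constants $c$ and $C$ may change from line to line. They, and the meaning of "sufficiently large," depend only on $d,\rho,L$, the prior, and the constant $\sigma_0$ of Section 4. A sequence is *negligible* if it is $O(n^{-A})$ for every $A$, with the same uniformity. In particular, no bound depends on the responses outside $U$.

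Iterating the doubling condition gives, for $0<t'\le t\le\rho/2$ and $x\in B(x_0,t)$,

$$\nu(B(x,t'))\ge c\,(t'/t)^C\,\nu(B(x_0,t)). \tag{2.4}$$

Consequently,

$$n^{-L/2}\le h_n\le n^{-c},\qquad 1\le n\,\nu(B(x_0,h_n))\,h_n^{2\beta+\kappa}\le C. \tag{2.5}$$

Let $D$ denote the data, and $D_J$ the observations with indices in $J$. We use the $L_1$ norm and the Kolmogorov norm $\|v\|_K=\sup_y|\int_{-\infty}^yv|$. We say that the posterior *contracts locally at $x_0$ at rate $\epsilon_n$* in the norm $\|\cdot\|$ if

$$E\,\Pi\Big(\sup_{x\in B(x_0,h_n^2)}\|p(\cdot|x,\theta)-f_0(\cdot|x)\|>\epsilon_n\ \Big|\ D\Big)\quad\text{is negligible.}$$

The following notion replaces the Kullback-Leibler condition. Write $(\zeta,\theta)$ for the sequence obtained by putting a finite list of sticks $\zeta$ in front of $\theta$. Given the covariates, a *patch of cost $\Lambda$* consists of a set $\mathcal P$ of values of $(\theta_1,\dots,\theta_m)$, a function $w:X\to[0,1]$ that vanishes outside $U$, a positive conditional density $g$, and a number $Y$, such that:

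(P1) $\Pi((\theta_1,\dots,\theta_m)\in\mathcal P)\ge e^{-\Lambda}$.

(P2) For all $\zeta\in\mathcal P$, all $\theta$, and all $(y,x)$ with $w(x)=0$ or $|y|\le Y$,
$$p(y|x,(\zeta,\theta))\ge e^{-\Lambda/n}\{w(x)g(y|x)+(1-w(x))p(y|x,\theta)\}.$$

(P3) $\sum_iw(x_i)\{\int f_0^2(y|x_i)/g(y|x_i)\,dy-1\}\le\Lambda$.

**THEOREM 2.1.** *Condition on the covariates. Suppose that Assumption 2.2(ii) holds, marginal likelihoods are positive and finite, and there is a patch of cost $\Lambda$. Let $H=\{i:w(x_i)=1\}$, and let $\tau$ be a test based on $(y_i)_{i\in H}$. Then, for any measurable parameter sets $A$ and $\mathcal F$,*

$$\begin{aligned}E\,\Pi(A|D)\le{}&\sum_{i:w(x_i)>0}P(|y_i|>Y)+2e^{-\Lambda}+E\tau\\&+e^{5\Lambda}\Big\{\sup\Pi(\mathcal F^c|D_J)+\sup_{\theta\in A\cap\mathcal F}E_\theta(1-\tau)\Big\},\end{aligned}$$

*where the first supremum is over all $J$ disjoint from $H$ and all values of the responses.*

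**Proof.** Let $Z_J$ be the marginal likelihood of $D_J$, and $Z$ that of $D$. Independently of the responses, draw a set $I$ by including each $i$ independently with probability $w(x_i)$. Then $H\subset I$, and $x_i\in U$ for $i\in I$. Write $f_I$, $g_I$, and $p_I(\theta)$ for the products over $i\in I$ of $f_0(y_i|x_i)$, $g(y_i|x_i)$, and $p(y_i|x_i,\theta)$.

Suppose $|y_i|\le Y$ whenever $w(x_i)>0$. The sticks after the first $m$ are independent of those $m$ and again have law $\Pi$. By (P1) and (P2),

$$\begin{aligned}Z&\ge e^{-2\Lambda}\int\prod_{i=1}^n\{w(x_i)g(y_i|x_i)+(1-w(x_i))p(y_i|x_i,\theta)\}\,d\Pi(\theta)\\&=e^{-2\Lambda}E[g_IZ_{I^c}\,|\,D],\end{aligned}$$

where the equality comes from expanding the product. By Markov's inequality, $g_IZ_{I^c}\le e^{3\Lambda}Z$ except with conditional probability $e^{-\Lambda}$. By (P3), $E(f_I/g_I)\le e^\Lambda$, so $f_I\le e^{2\Lambda}g_I$ except with probability $e^{-\Lambda}$. When both inequalities hold,

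$$\Pi(A|D)=\frac{Z_{I^c}}{Z}\int_Ap_I(\theta)\,d\Pi(\theta|D_{I^c})\le e^{5\Lambda}\int_A\frac{p_I(\theta)}{f_I}\,d\Pi(\theta|D_{I^c}).$$

Given $I$ and $D_{I^c}$, the responses in $I$ have joint density $f_I$. The conditional expectation of $1-\tau$ times the last integral is therefore at most $\int_AE_\theta(1-\tau)\,d\Pi(\theta|D_{I^c})$. Splitting $A$ into $A\cap\mathcal F$ and $A\setminus\mathcal F$ finishes the proof. ■

The proof never bounds $Z$ itself. It bounds a ratio of two marginal likelihoods, both of which contain the distant observations.

For the priors below, marginal likelihoods are positive, and they are finite by Hölder's inequality. Indeed, Jensen's inequality bounds the prior mean of $p(y|x,\theta)^n$ by $E[V_1(x)\psi_1(y)^n]/EV_1(x)$, and the inverse scale of $\psi_1$ has all moments.

## 3. MIXTURES WITH DIRICHLET PROCESS COMPONENTS

Dunson and Park (2008) allow a random distribution, such as a Dirichlet process, to be attached to each stick. In this section,

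$$\psi_j(y)=\int\phi_{s_j}(y-\mu)\,dP_j(\mu), \tag{3.1}$$

where $P_j$ is a Dirichlet process with a normal base measure, independent of $(\alpha_j,q_j,s_j)$. The kernel and the normal density have the same scale, as in Norets and Pati (2017), but each stick has its own scale. The prior does not depend on $n$, $x_0$, $\beta$, or $\nu$.

### 3.1. Contraction at a Point

**THEOREM 3.1.** *Suppose the components are given by (3.1), Assumption 2.1 holds with $\kappa=1$, Assumption 2.2 holds, and $f_0\in\mathcal H(\beta,L)$. Then the posterior contracts locally at $x_0$ in the $L_1$ norm at rate $h_n^\beta(\log n)^C$.*

By convexity, the predictive density at $x_0$ has $L_1$ risk of at most the same order.

We verify the conditions of Theorem 2.1 in three propositions. For a sufficiently large constant $C_0\ge2$, define $h,Y,\Lambda,r$, and $N$ by

$$h=h_n,\quad Y=2\ell^{3L},\quad \Lambda=\ell^{C_0}\Psi(2\ell/h),\quad \Psi(1/r)=\ell\Lambda,\quad N=n\,\nu(B(x_0,r)). \tag{3.2}$$

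Then $\ell^2\le\Lambda\le n$ and $r\le h/(2\ell)$. For any $\kappa>0$, (2.4) and (2.5) give

$$\Lambda\le\ell^Ch^{-\kappa},\qquad h/r\le\ell^C,\qquad N\ge\ell^{-C}h^{-2\beta-\kappa}\ge n^c. \tag{3.3}$$

Let $\mathcal R$ be the intersection of $X$ with the cube of center $x_0$ and half-side $r/(6\ell\sqrt d)$.

**PROPOSITION 3.1.** *Under the assumptions of Theorem 3.1, and outside a set of covariates of negligible probability, there is a patch of cost $\Lambda$ with $Y$ as in (3.2) and $w=1$ on $B(x_0,h)$.*

The next proposition says that distant observations cannot force rapid variation in $x$ near $x_0$.

**PROPOSITION 3.2.** *Under the assumptions of Theorem 3.1, there is a set $\mathcal F$ with the following properties.*

*(i) If $x_i\notin B(x_0,h)$ for all $i\in J$, then $\Pi(\mathcal F^c|D_J)\le e^{-6\Lambda}$ for all values of the responses.*

*(ii) For $\theta\in\mathcal F$ and $x\in\mathcal R$, the density $p(\cdot|x,\theta)$ is within $1/n$ in $L_1$ of a subprobability mixture of components $\psi_j$ with $s_j\ge r$.*

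*(iii) For $\theta\in\mathcal F$, the map $x\mapsto p(\cdot|x,\theta)$ is within $1/n$ in $L_1$, uniformly on $\mathcal R$, of a polynomial in $x$ of degree at most $31\ell$ with coefficients in $L_1$.*

**PROPOSITION 3.3.** *Let $\epsilon=\ell^C\{(\Lambda/N)^{1/2}+r^\beta\}$ with $C$ sufficiently large, and let*
$$A=\Big\{\theta:\sup_{x\in\mathcal R}\|p(\cdot|x,\theta)-f_0(\cdot|x)\|_1>\epsilon\Big\}.$$
*Under the assumptions of Theorem 3.1, and outside a set of covariates of negligible probability, there is a test $\tau$ based on the responses with $x_i\in\mathcal R$ such that $E\tau\le e^{-6\Lambda}$ and $\sup_{A\cap\mathcal F}E_\theta(1-\tau)\le e^{-6\Lambda}$.*

**Proof of Theorem 3.1.** By (2.2), $\sum_{i:x_i\in U}P(|y_i|>Y)$ is negligible. Theorem 2.1 and the three propositions show that $E\,\Pi(A|D)$ is negligible. By (3.3), $\epsilon\le\ell^Ch^\beta$ and $B(x_0,h^2)\subset\mathcal R$. ■

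### 3.2. Uniform Contraction and Strong Consistency

The local rates hold simultaneously, even when the smoothness varies from point to point.

**COROLLARY 3.1.** *Suppose the assumptions of Theorem 3.1 hold at every point $x$ of a set $X_0$, with common $\rho$ and $L$ and with exponents $\beta(x)\in[1/L,L]$. Let $h_n(x)$ be given by (2.3) at $x$. Then*

$$E\,\Pi\Big(\|p(\cdot|x,\theta)-f_0(\cdot|x)\|_1\le h_n(x)^{\beta(x)}(\log n)^C\ \text{ for all }x\in X_0\ \Big|\ D\Big)\to1.$$

**Proof.** The set $X_0$ is bounded, so it can be divided into at most $n^C$ cells of diameter at most $n^{-L}\le\inf_xh_n(x)^2$. In each cell choose a point at which $h_n(x)^{\beta(x)}$ is at most twice its infimum over the cell. Apply Theorem 3.1 at these points and add the probabilities. ■

**COROLLARY 3.2.** *Suppose the observations are i.i.d. and the assumptions of Theorem 3.1 hold at $\nu$-almost every point, with $\beta,\rho,L$ depending on the point in any way. Then, for every $\delta>0$,*

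$$E\,\Pi\Big(\int\|p(\cdot|x,\theta)-f_0(\cdot|x)\|_1\,d\nu(x)>\delta\ \Big|\ D\Big)\to0.$$

**Proof.** The expected posterior loss at $x$ is at most 2 and tends to zero for almost every $x$. Apply dominated convergence, Fubini's theorem, and Markov's inequality. ■

Thus the covariates may have any positive continuous density on $R^d$, however heavy its tails, and the smoothness and tail constants of $f_0(\cdot|x)$ may deteriorate arbitrarily fast as $\|x\|$ grows.

## 4. MIXTURES WITH NORMAL COMPONENTS

We now take the model in Section 4 of Norets and Pelenis (2014), with

$$\psi_j(y)=\phi_{\sigma_j}(y-\mu_j). \tag{4.1}$$

Here $\mu_j$ is normal and $\sigma_j^2$ is inverse gamma, and they are independent of each other and of $(\alpha_j,q_j,s_j)$.

**Assumption 4.1.** For $x\in U$, $f_0(\cdot|x)=\phi_{\sigma_0}*f(\cdot|x)$ for some $\sigma_0>0$ and $f\in\mathcal H(\beta,L)$.

This covers finite mixtures of heteroskedastic normal regressions whose weights, means, and variances are $\beta$-Hölder on $U$, with weights and variances bounded away from zero.

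**THEOREM 4.1.** *Suppose the components are given by (4.1) and Assumptions 2.1, 2.2, and 4.1 hold. Then the posterior contracts locally at $x_0$ in the Kolmogorov norm at rate*

$$h_n^\beta(\log n)^C\quad\text{if }\kappa>0,\qquad\qquad h_n^\beta\exp\big(C\sqrt{\log n}\,\log\log n\big)\quad\text{if }\kappa=0.$$

*If the prior of $\sigma_j$ is truncated to $[\underline\sigma,\infty)$ with $0<\underline\sigma<\sigma_0$, the same rates hold in the $L_1$ norm.*

The additional step, carried out in Appendix A, replaces a stick that carries a finite mixture by a short list of sticks that carry single normals.

**PROPOSITION 4.1.** *Under the assumptions of Theorem 4.1 and with the definitions (3.2), the conclusions of Propositions 3.1–3.3 hold, with the norm in Proposition 3.3 being the one in Theorem 4.1.*

**Proof of Theorem 4.1.** For $\kappa>0$, repeat the proof of Theorem 3.1. For $\kappa=0$, (3.2) gives $\sqrt{\log(1/r)}=\sqrt{\log(2\ell/h)}+(C_0+1)\log\ell$. Hence (3.3) holds with $\ell^C$ replaced by $\exp(C\sqrt\ell\log\ell)$, and the same proof applies. ■

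**Example 4.1**

The prior in Example 4.1 of Norets and Pelenis (2014), with uniform $q_j$ and normal components, has $\kappa=2$. Their first simulation design has uniform covariates on $[0,1]$ and

$$f_0(y|x)=e^{-2x}\phi_{0.1}(y-x)+(1-e^{-2x})\phi_{0.2}(y-x^4).$$

At any $x_0\in(0,1]$, Assumption 4.1 holds for every $\beta$, with suitable $\rho$ and $L$. The posterior of the conditional distribution function at $x_0$ therefore contracts at rate $n^{-1/2+\delta}$ for every $\delta>0$. Since $f_0$ is positive and continuous, so does the posterior of each conditional quantile. This remains true if all responses outside a fixed neighborhood of $x_0$ are replaced by arbitrary constants.

## 5. LOWER BOUNDS AND A COMPARISON

The rate in Theorem 3.1 is minimax up to its logarithmic factor. The rate in Theorem 4.1 with $\kappa=0$ is minimax up to a factor $n^{o(1)}$. The argument is standard, and we include it because the design is general.

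**PROPOSITION 5.1.** *Fix $\nu$ satisfying Assumption 2.2(i), and let $L$ be sufficiently large given $\beta$ and $d$. The minimax risk for estimating $f_0(\cdot|x_0)$ is at least $ch_n^\beta$ in each of two cases:*

*(i) the loss is $L_1$, $f_0\in\mathcal H(\beta,L)$, and $\kappa=1$ in (2.3);*

*(ii) the loss is Kolmogorov, Assumption 4.1 holds, and $\kappa=0$ in (2.3).*

**Proof.** Let $h=h_n$ and $b(x)=b_0((x-x_0)/h)$, where $b_0$ is smooth, supported in the unit ball, and $b_0(0)=1$. For (i), let $\chi\ne0$ be smooth, supported in $(0,1)$, and of integral zero. Consider

$$\phi_1(y)+ch^\beta b(x)\sum_{0\le a\le1/h-1}e_a\chi(y/h-a),\qquad e_a\in\{0,1\}.$$

For small $c$ these densities belong to $\mathcal H(\beta,L)$. Changing one $e_a$ changes the density at $x_0$ by a constant times $h^{\beta+1}$ in $L_1$, on disjoint intervals for different $a$. The corresponding Kullback-Leibler divergence between samples is at most $Cn\nu(B(x_0,h))h^{2\beta+1}\le C$. Assouad's lemma (Tsybakov, 2009, Chapter 2) gives the bound.

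For (ii), take $f(y|x)=\phi_1(y-eh^\beta b(x))$ with $e\in\{0,1\}$. The divergence between the two samples is bounded, and the two densities $f_0(\cdot|x_0)$ are at Kolmogorov distance at least $ch^\beta$. The two-point bound applies. ■

Locality does not follow from optimality in an integrated distance.

**Example 5.1**

Norets and Pati (2017) obtain adaptive, nearly minimax integrated rates for

$$p(y|x)=\sum_{j=1}^m\frac{\alpha_je^{-\|x-q_j\|^2/(2\sigma^2)}}{\sum_{k=1}^m\alpha_ke^{-\|x-q_k\|^2/(2\sigma^2)}}\,\phi_\sigma(y-\mu_j).$$

Take a prior in their class under which $m$ has a finite mean, $1/\sigma$ is gamma, and the $\mu_j$ are standard normal, all independently. Let $x$ be uniform on $[0,1]$. Let $y$ be standard normal for $x\le1/2$ and Cauchy for $x>1/2$, so that their tail condition fails on the right half only.

With probability tending to one, $y^*=\max_i|y_i|\ge n^{3/4}$. Fix $M$. On $\{\sigma\le M\}$, the likelihood is at most $\sigma^{-n}\sum_{j\le m}\exp\{-(y_{i^*}-\mu_j)^2/(2M^2)\}$, where $i^*$ attains the maximum. The prior mean of this bound is at most $\exp\{Cn\log n-y^{*2}/(2M^2+2)\}$.

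For a lower bound on the marginal likelihood, fix $m$ and restrict to $|\mu_j|\le1$ and $\sigma\in[y^*,2y^*]$. This gives $\exp(-Cn\log y^*)$. Hence $\Pi(\sigma\le M|D)\to0$ in probability for every $M$.

Since $p\le1/\sigma$, the posterior $L_1$ error tends to its largest possible value, 2, at every $x$. For the same data, Theorem 3.1 gives the rate $n^{-1/2+\delta}$ at every $x_0<1/2$, for every $\delta>0$.

## 6. DISCUSSION

Theorem 2.1 uses only the stick-breaking form of the weights and the fact that the sticks are i.i.d. It therefore applies to other kernels and other components. The Gaussian kernel is used to construct patches and to control the posterior in a region without observations.

The results have several limits. The loss is pointwise in the covariates but not a pointwise loss for the density in the response, and nothing is claimed about coverage of credible sets. The powers of $\log n$ are not optimized. Theorem 3.1 uses one smoothness exponent for the response and the covariates, and it ties the two scales of a stick together. For $\kappa>0$, the upper bound in Theorem 4.1 is polynomially slower than the lower bound in Proposition 5.1, and we do not know whether the posterior actually loses that much. Covariate dependent locations and time series are not covered.

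Finally, Example 5.1 exploits the common scale. Whether normalized kernel mixtures with component-specific scales are local remains open.

## REFERENCES

Bertin, K., C. Lacour, & V. Rivoirard (2016) Adaptive pointwise estimation of conditional density function. *Annales de l'Institut Henri Poincaré, Probabilités et Statistiques* 52, 939–980.

Castillo, I. (2014) On Bayesian supremum norm contraction rates. *Annals of Statistics* 42, 2058–2091.

Dunson, D.B. & J.-H. Park (2008) Kernel stick-breaking processes. *Biometrika* 95, 307–323.

Ghosal, S., J.K. Ghosh, & A.W. van der Vaart (2000) Convergence rates of posterior distributions. *Annals of Statistics* 28, 500–531.

Ghosal, S. & A.W. van der Vaart (2007) Posterior convergence rates of Dirichlet mixtures at smooth densities. *Annals of Statistics* 35, 697–723.

Giné, E. & R. Nickl (2011) Rates of contraction for posterior distributions in $L^r$-metrics, $1\le r\le\infty$. *Annals of Statistics* 39, 2883–2911.

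Hoffmann, M., J. Rousseau, & J. Schmidt-Hieber (2015) On adaptive posterior concentration rates. *Annals of Statistics* 43, 2259–2295.

Kruijer, W., J. Rousseau, & A. van der Vaart (2010) Adaptive Bayesian density estimation with location-scale mixtures. *Electronic Journal of Statistics* 4, 1225–1257.

Local statistical adaptation of the nonparametric maximum likelihood estimator in mixture models (2026) Preprint, arXiv:2612.29396.

Norets, A. & D. Pati (2017) Adaptive Bayesian estimation of conditional densities. *Econometric Theory* 33, 980–1012.

Norets, A. & J. Pelenis (2014) Posterior consistency in conditional density estimation by covariate dependent mixtures. *Econometric Theory* 30, 606–646.

Norets, A. & M. Stenborg Petterson (2026) Adaptive Bayesian estimation of conditional densities based on orthogonal polynomials. Preprint, arXiv:2610.39177.

Pati, D., D.B. Dunson, & S.T. Tokdar (2013) Posterior consistency in conditional distribution estimation. *Journal of Multivariate Analysis* 116, 456–472.

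Ročková, V. & J. Rousseau (2024) Ideal Bayesian spatial adaptation. *Journal of the American Statistical Association* 119, 2078–2091.

Schmidt-Hieber, J. & P. Zamolodtchikov (2024) Local convergence rates of the nonparametric least squares estimator with applications to transfer learning. *Bernoulli* 30, 1845–1877.

Schwartz, L. (1965) On Bayes procedures. *Zeitschrift für Wahrscheinlichkeitstheorie und Verwandte Gebiete* 4, 10–26.

Scricciolo, C. (2016) Sharp sup-norm Bayesian curve estimation. arXiv:1603.06408.

Sethuraman, J. (1994) A constructive definition of Dirichlet priors. *Statistica Sinica* 4, 639–650.

Shen, W. & S. Ghosal (2016) Adaptive Bayesian density regression for high-dimensional data. *Bernoulli* 22, 396–420.

Tsybakov, A.B. (2009) *Introduction to Nonparametric Estimation*. Springer.

## APPENDIX A: Proofs

We use the definitions (3.2) throughout. Let $u$ be the Cauchy density. Fix a real even function $K$ whose Fourier transform $\hat K$ is smooth, compactly supported, and equal to one on $[-1,1]$. Then $K$ is a Schwartz function with integral one and vanishing higher moments. Write $K_h(y)=K(y/h)/h$. Let $\tilde K$ have Fourier transform $\hat K(t)e^{2t^2}$, so that $\int\tilde K=1$ and $\phi_{2h}*\tilde K_h=K_h$.

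The first lemma constructs an ideal patch. Correcting the mixing density to remove the bias of normal smoothing is an idea used by Kruijer et al. (2010). Repeating a block of sticks is taken from Proposition 4.1 of Norets and Pelenis (2014). We first cancel the error of the block to high order, so that logarithmically many repetitions suffice.

**LEMMA A.1.** *Let $f\in\mathcal H(\beta,L)$. There are $m\le C\ell$ functions $V_j^*$ of the form (2.1), with $\alpha_j\le1/2$, $q_j\in B(x_0,h)$, and $ch\le s_j\le h$, and probability densities $\lambda_j\ge u/(2n)$, with the following property. Let $\pi_j^*$ be the stick-breaking weights of the $V_j^*$, and put*

$$w^*(x)=\sum_{j\le m}\pi_j^*(x),\qquad g(y|x)=\frac1{w^*(x)}\sum_{j\le m}\pi_j^*(x)\,(\phi_{2h}*\lambda_j)(y).$$

*Then $w^*\ge1-1/n$ on $B(x_0,h)$, $w^*<1/n$ outside $B(x_0,\ell h)$, and*

$$\int\frac{f^2(y|x)}{g(y|x)}\,dy\le1+\ell^Ch^{2\beta},\qquad x\in B(x_0,\ell h). \tag{A.1}$$

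**Proof.** *Step 1: a regularized density.* Let $\bar f=(1-1/n)f+u/n$. For $|y|>Y-1$, the tail condition gives $2^LL(1+|y|)^Lf\le u/n$. Also, each derivative of $u$ is bounded by a multiple of $u$. Thus $\bar f$ satisfies the first two inequalities of (2.2) with $L(1+|y|)^L$ replaced by $\ell^C$. The second extends to $\|z'-z\|>1$ by the first.

It follows that $\bar f(z')\le2\bar f(z)$ when $\|z'-z\|\le h^{1/2}$. For $\beta>1$ this comes from the bound on the gradient of $\log\bar f$, and for $\beta\le1$ from the Hölder bound. For $|t|>h^{1/2}$ we have $n\le(|t|/h)^C$ and

$$\bar f(y+t|x)\le Cu(y+t)\le Cn(1+t^2)\bar f(y|x).$$

Hence, for all $t$,

$$\bar f(y+t|x)\le C(1+|t|/h)^C\bar f(y|x). \tag{A.2}$$

Let $\omega=\bar f(\cdot|x_0)$ and $\|\xi\|_\omega=\sup|\xi|/\omega$. By (A.2), convolution with $K_h$, $\tilde K_h$, or $\phi_{2h}$ increases this norm by at most a factor $C$. Taylor's formula in $y$ and (A.2) give, for $x\in B(x_0,\ell h)$,

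$$\|K_h*\bar f(\cdot|x)-\bar f(\cdot|x)\|_\omega\le\ell^Ch^\beta,\qquad \|\tilde K_h*\omega-\omega\|_\omega\le\ell^Ch^{\min(\beta,1)}\le1/4.$$

Define

$$\lambda(\cdot|x)=\sum_{|k|\le\lfloor\beta\rfloor}\frac{(x-x_0)^k}{k!}\,\tilde K_h*D_x^k\bar f(\cdot|x_0).$$

The constant term $\lambda^0=\tilde K_h*\omega$ is a probability density, and $\lambda^0\ge3\omega/4$. The other coefficients have norm at most $\ell^C$. They have integral zero, as one sees by differentiating $\int\bar f\,dy=1$. Taylor's formula in $x$ gives

$$\|\phi_{2h}*\lambda(\cdot|x)-\bar f(\cdot|x)\|_\omega\le\ell^Ch^\beta,\qquad x\in B(x_0,\ell h). \tag{A.3}$$

*Step 2: from polynomials to exponentials.* Reflect coordinates if necessary, so that $x_0+[0,\rho]^d\subset X$. Put $v=(x-x_0)/h$ and $\gamma=h^{1/2}$. Each coordinate of $x-x_0$ can be written as

$$hv_i=\gamma\log\{1+(e^{\gamma v_i}-1)\}.$$

Truncating the logarithmic series after $\lceil2\beta\rceil$ terms causes an error of at most $h^\beta$ for $\|v\|\le\ell$. Substitute the truncated series into $\lambda$. The result is $\lambda^0+\Delta(v)$, where

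$$\Delta(v)=\sum_ke^{\gamma k'v}\xi_k,\qquad \|\lambda(\cdot|x)-\lambda^0-\Delta(v)\|_\omega\le\ell^Ch^\beta\quad\text{for }\|v\|\le\ell. \tag{A.4}$$

The sum is over vectors $k$ of nonnegative integers with $|k|\le C$. The functions $\xi_k$ have integral zero, and $\sum_k\|\xi_k\|_\omega\le\gamma\ell^C\le h^{1/3}$.

*Step 3: a block with a small error.* For an integer $a\ge1$ and a vector $k$ of nonnegative integers, let

$$\Gamma_{a,k}(v)=\exp(-a\|v\|^2+\gamma k'v).$$

This family is closed under products and under multiplication by $e^{\gamma k'v}$. For bounded $a$ and $k$ and small $\eta>0$, the function $\eta\Gamma_{a,k}$ has the form (2.1), with

$$s=h/\sqrt a,\qquad q=x_0+h\gamma k/(2a)\in B(x_0,h),\qquad \alpha=\eta e^{\gamma^2\|k\|^2/(4a)}\le2\eta.$$

A *block* is a finite list of pairs $(V_j,\lambda_j)$. Its *error* is $e(v)=\sum_j\pi_j\{\lambda_j-\lambda^0-\Delta(v)\}$. We claim that for each fixed integer $t\ge0$ there is a block of bounded length such that it contains $(\Gamma_{1,0}/2,\lambda^0)$, its $\lambda_j$ are probability densities with $\lambda_j\ge\omega/2$, and its error is

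$$e=\sum_{b=1}^B\Gamma_b\,\xi_b,\qquad\int\xi_b=0,\qquad\sum_b\|\xi_b\|_\omega\le\delta_t:=h^{1/3+t/4}.$$

Here each $\Gamma_b$ is some $\Gamma_{a,k}$, and $B$, $a$, and $k$ are bounded independently of $n$.

For $t=0$, use the single pair $(\Gamma_{1,0}/2,\lambda^0)$, whose error is $-\Gamma_{1,0}\Delta/2$. Given a block for $t$, put in front of it the $B$ pairs

$$V_b=4\delta_t\Gamma_b,\qquad\lambda_b=\lambda^0-\xi_b/(4\delta_t).$$

Each $\lambda_b$ is a probability density and is at least $\omega/2$. With $S_b=\prod_{b'\le b}(1-V_{b'})$ and $S_0=1$, the new error is

$$\sum_b\Gamma_b\,\xi_b\,(S_B-S_{b-1})-(1-S_B)\Delta.$$

Each expression in parentheses is a sum of boundedly many functions $\Gamma_{a,k}$ with coefficients $O(\delta_t)$. The new error therefore has the required form, and the norms of its coefficients sum to at most $C\delta_t(\delta_t+h^{1/3})\le\delta_{t+1}$. This proves the claim.

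*Step 4: repetition.* Take the block for $t=\lceil4\beta\rceil$. For $\|v\|\le\ell$, its error has norm at most $2e^{-\|v\|^2}h^\beta$, and its total weight is at least $e^{-\|v\|^2}/2$. Repeat the block $\lceil6\ell\rceil$ times. This multiplies the error and the total weight by the same geometric sum. Hence

$$\Big\|\sum_j\pi_j^*\lambda_j/w^*-\lambda^0-\Delta(v)\Big\|_\omega\le4h^\beta.$$

Together with (A.3) and (A.4), this gives $|g-\bar f|\le\ell^Ch^\beta\bar f$ for $x\in B(x_0,\ell h)$. Therefore,

$$\int\frac{f^2}g\le(1-1/n)^{-2}\Big\{1+\int\frac{(\bar f-g)^2}g\Big\}\le1+\ell^Ch^{2\beta},$$

where we used $h^{2\beta}\ge1/n$. Finally, $1-w^*\le(1-e^{-1}/2)^{6\ell}\le1/n$ for $\|v\|\le1$, and $w^*\le me^{-(\ell-1)^2}<1/n$ for $\|v\|>\ell$. ■

The next lemma is a version of the moment-matching argument of Ghosal and van der Vaart (2007).

**LEMMA A.2.** *Let $P$ be a probability measure on $R$, and let $n^{-C}\le s\le C$. There is a probability measure $P'$ on $[-2Y,2Y]$ with at most $\ell^C/s$ atoms such that $|\phi_s*P-\phi_s*P'|\le n^{-5}$ on $[-Y,Y]$.*

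**Proof.** Move the mass outside $[-2Y,2Y]$ to $2Y$. This changes the mixture on $[-Y,Y]$ by at most $\phi_s(Y)$. Divide $[-2Y,2Y]$ into $\lceil4Y/s\rceil$ equal intervals, and let $k=\lceil\ell\rceil$. By Carathéodory's theorem, the restriction of the measure to each interval can be replaced by at most $k+1$ atoms in its closure, with the same moments of orders $0,\dots,k-1$.

Fourier inversion gives $\sup|\phi_1^{(k)}|\le\sqrt{k!}$. By Taylor's formula, the replacements change the mixture by at most $2/(s\sqrt{k!})$. Both errors are negligible. ■

**Proof (Proposition 3.1).**

Apply Lemma A.1 with $f=f_0$. Set $w=1$ where $w^*\ge1-1/n$, set $w=0$ where $w^*<1/n$, and set $w=w^*$ elsewhere. Then $w=1$ on $B(x_0,h)$ and $w=0$ outside $B(x_0,\ell h)$.

By (2.4), (2.5), and Chernoff's bound, $B(x_0,\ell h)$ contains at most $\ell^Ch^{-2\beta-\kappa}$ covariates, except with negligible probability. Then (A.1) gives (P3).

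For (P2), it suffices that every list in $\mathcal P$ satisfies, for all $x\in X$ and $|y|\le Y$,

$$\Big|\sum_j\pi_j(x)-w^*(x)\Big|\le n^{-4},\qquad\Big|\sum_j\pi_j(x)\psi_j(y)-w^*(x)g(y|x)\Big|\le n^{-4}, \tag{A.5}$$

where the sums are over the list. To see this, write

$$p(y|x,(\zeta,\theta))=\sum_j\pi_j(x)\psi_j(y)+\Big\{1-\sum_j\pi_j(x)\Big\}p(y|x,\theta).$$

Since $\lambda_j\ge u/(2n)$, we have $g\ge n^{-2}$ on $[-Y,Y]$. Where $w>0$, we thus have $w^*g\ge n^{-3}$, and the first sum is at least $(1-2/n)wg$. Where $w<1$, we have $1-w^*>1/n$, and the term in braces is at least $(1-2/n)(1-w)$. This gives (P2).

It remains to bound the prior probability of (A.5). Require $(\alpha_j,q_j,s_j)$ to be within $n^{-C_1}$ of the values in Lemma A.1, for a large constant $C_1$. The function $V_j(x)$ is Lipschitz in these parameters with constant at most $n^C$, uniformly in $x$. All the normal densities involved are bounded by $n^C$. So the resulting errors in (A.5) are at most $n^{-5}$. The requirement has probability at least $n^{-C}\exp\{-c_2\Psi(2\ell/h)\}$ for each stick.

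Given such an $s_j$, we have $s_j<2h$, so $\phi_{2h}*\lambda_j=\phi_{s_j}*P$ for a probability measure $P$. Lemma A.2 gives $P'$ with $M\le\ell^C/h$ atoms. Write its weights in stick-breaking form, with last fraction one. By Sethuraman (1994), $P_j$ has a stick-breaking representation with i.i.d. beta fractions and i.i.d. normal atoms. If its first $M$ fractions and atoms are within $n^{-C_1}$ of those of $P'$, then

$$|\psi_j-\phi_{2h}*\lambda_j|\le2n^{-5}\quad\text{on }[-Y,Y].$$

This event has conditional probability at least $(n^{-C}e^{-CY^2})^M\ge\exp(-\ell^C/h)$. Since $m\le C\ell$ and $\kappa=1$, (P1) holds when $C_0$ is large. ■

The next two proofs are written for every $\kappa$ and for both types of components.

**Proof (Proposition 3.2).**

*Step 1: only polynomially many sticks matter.* Call a stick *light* if $1/(4n)\le\alpha_j\le1/(2n)$, $q_j\in U$, and $1\le s_j\le2$. This event has prior probability at least $n^{-C}$, and a light stick has $V_j\ge c/n$ on $U$.

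Let $z_i$ be the component to which observation $i\in J$ is allocated. The joint posterior of $\theta$ and the allocations is proportional to

$$d\Pi(\theta)\prod_{i\in J}\Big[V_{z_i}(x_i)\psi_{z_i}(y_i)\prod_{j<z_i}\{1-V_j(x_i)\}\Big].$$

Given the allocations, the sticks are therefore independent. For a stick to which no observation is allocated, the posterior density with respect to the prior is proportional to $\prod_{i:z_i>j}\{1-V_j(x_i)\}$. This product is at most one, and it is at least $1/2$ for a light stick. Thus all but at most $n$ sticks are light with conditional probability at least $n^{-C}/2$, whatever the data.

Take $T=n^{C_2}$ for a large integer $C_2$. By Chernoff's bound, at least $n^2$ of the first $T$ sticks are light, except with posterior probability $e^{-n^2}$. In that case,

$$\sum_{j>T}\pi_j(x)\le e^{-cn},\qquad x\in U. \tag{A.6}$$

*Step 2: there are no narrow sticks near $x_0$.* Fix $j$, and suppose $\|q_j-x_0\|\le h/2$ and $s_j<r$. Replace $s_j$ by any $s'\in[h/(2\ell),h/\ell]$. Keep all other parameters, including $P_j$ or $(\mu_j,\sigma_j)$, and denote the new quantities by primes.

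For $i\in J$ we have $\|x_i-q_j\|\ge h/2\ge s'>s_j$. The map $s\mapsto s^{-1}\exp(-\|x_i-q_j\|^2/s^2)$ is increasing on $(0,\|x_i-q_j\|]$, and $s\mapsto s\phi_s(y)$ is nondecreasing. Hence $V_j'(x_i)\psi_j'(y_i)\ge V_j(x_i)\psi_j(y_i)$ for (3.1). For (4.1) the same inequality holds because $\psi_j'=\psi_j$.

The terms of the mixture before $j$ do not change. The terms after $j$ are multiplied by at least $1-V_j'(x_i)\ge1-e^{-\ell^2/4}$. So the likelihood of $D_J$ after the replacement is at least half the likelihood before it. Since $s_j$ is a priori independent of the parameters that were kept, integration gives

$$\Pi(s_j<r,\ \|q_j-x_0\|\le h/2\mid D_J)\le\frac{2\,\Pi(s_j<r)}{\Pi(h/(2\ell)\le s_j\le h/\ell)}\le2e^{-c_1\ell\Lambda/2+c_2\Lambda}.$$

The last inequality uses Assumption 2.1(iii), the integrability of $e^{-c_1\Psi/2}$ at infinity, and (3.2).

Let $\mathcal F$ be the set where (A.6) holds and no $j\le T$ has both $s_j<r$ and $\|q_j-x_0\|\le h/2$. Since $\ell^2\le\Lambda\le n$, a union bound proves (i).

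*Step 3: approximation on $\mathcal R$.* Let $\theta\in\mathcal F$. Call $j\le T$ *active* if $\|q_j-x_0\|\le\ell s_j$. Because $\ell r\le h/2$, every active stick has $s_j\ge r$, and every inactive stick has $\|q_j-x_0\|>\ell\max(s_j,r)$. Thus inactive sticks have $V_j\le e^{-\ell^2/4}$ on $\mathcal R$. Deleting a stick changes the mixture by at most $2V_j(x)$ in $L_1$. We can therefore delete the inactive sticks and those after $T$ with negligible error.

For an active stick and a complex vector $z$ with $\|z\|\le r/(3\ell)$, the analytic extension of $V_j$ satisfies $V_j(x_0+z)=V_j(x_0)e^{\vartheta}$, where

$$|\vartheta|\le\frac{2\|z\|\,\|q_j-x_0\|+\|z\|^2}{s_j^2}\le1.$$

Keep the active sticks, in order, until the sum of their $V_j(x_0)$ first exceeds $6\ell$, or keep all of them if it never does. The active sticks that are dropped have total weight at most $e^{-6\ell/e}\le n^{-2}$ on $\mathcal R$. Let $\tilde p$ be the stick-breaking mixture formed from the sticks that are kept. Then $\|p(\cdot|x,\theta)-\tilde p(\cdot|x)\|_1\le1/(2n)$ on $\mathcal R$, which proves (ii).

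The map $z\mapsto\tilde p(\cdot|x_0+z)$ is entire with values in $L_1$. For $\|z\|\le r/(3\ell)$,

$$\|\tilde p(\cdot|x_0+z)\|_1\le\prod_{j\text{ kept}}\{1+|V_j(x_0+z)|\}\le e^{e(6\ell+1)}\le n^{17}.$$

Points of $\mathcal R$ are within half this radius of $x_0$. By Cauchy's estimate, the homogeneous Taylor term of degree $k$ has norm at most $n^{17}2^{-k}$ there. Truncating at degree $\lceil30\ell\rceil$ causes an error below $1/(2n)$, which proves (iii). ■

**Proof (Proposition 3.3).**

We may assume $\epsilon\le2$. Note that $\epsilon\ge n^{-1/2}$.

*Step 1: reduction to averages.* Divide $\mathcal R$ into $M^d$ congruent boxes, where $M=\lceil4d(31\ell)^2\rceil$. By (2.4), each box has probability at least $\ell^{-C}N/n$. Since $N\ge n^c$, every box contains at least $N_*=\ell^{-C}N$ covariates, except with negligible probability. For a given box, let $p^{av}$ and $f^{av}$ be the averages of $p(\cdot|x_i,\theta)$ and $f_0(\cdot|x_i)$ over its covariates, and let $\hat P$ be the empirical distribution of its responses.

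Integrating (2.2) over $y$ shows that, on $\mathcal R$, $f_0(\cdot|x)$ is within $Cr^\beta$ in $L_1$ of its Taylor polynomial in $x$. Convolution with $\phi_{\sigma_0}$ preserves this property. So, for $\theta\in\mathcal F$, the difference $p(\cdot|x,\theta)-f_0(\cdot|x)$ is within $\eta=Cr^\beta+1/n$ of a polynomial $Q(x)$ of degree at most $31\ell$.

Markov's inequality for polynomials states that a polynomial of degree $k$ on an interval of length $t$ has derivative at most $2k^2/t$ times its supremum. Apply it in each coordinate to linear functionals of $Q$. In either norm, the oscillation of $Q$ on a box is then at most $\frac12\sup_{\mathcal R}\|Q\|$. Hence

$$\sup_{x\in\mathcal R}\|p(\cdot|x,\theta)-f_0(\cdot|x)\|\le2\max_{\text{boxes}}\|p^{av}-f^{av}\|+3\eta.$$

Since $\epsilon\ge9\eta$, every $\theta\in A\cap\mathcal F$ has $\|p^{av}-f^{av}\|>\epsilon/3$ in some box.

*Step 2: the Kolmogorov norm.* Reject if $\|\hat P-f^{av}\|_K>\epsilon/6$ in some box. Under $f_0$ or under any $\theta$, apply Hoeffding's inequality at quantiles of $E\hat P$ whose levels are spaced by $\epsilon/12$. This gives

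$$P(\|\hat P-E\hat P\|_K>\epsilon/6)\le(C/\epsilon)\exp(-N_*\epsilon^2/72).$$

When the constant in $\epsilon$ is large, $N_*\epsilon^2\ge\ell\Lambda$. Both error probabilities are then at most $e^{-6\Lambda}$.

*Step 3: the $L_1$ norm.* We test with a kernel estimator, following Giné and Nickl (2011). Let $\sigma_*=r$ for (3.1), and $\sigma_*=\underline\sigma$ for the truncated version of (4.1). Put $b=\sigma_*/\ell$. In both cases $1/b\le\ell^2\Lambda$.

The Fourier transform of $K_{1/\ell}*\phi_1-\phi_1$ and its derivative have $L_2$ norms at most $Ce^{-\ell^2/4}$. By scaling, $\|K_b*\phi_{\sigma_*}-\phi_{\sigma_*}\|_1\le1/n$. The components in Proposition 3.2(ii) are convolutions of $\phi_{\sigma_*}$ with probability measures. Hence $\|K_b*p^{av}-p^{av}\|_1\le C/n$ for $\theta\in\mathcal F$. Also, $\|K_b*f^{av}-f^{av}\|_1$ is at most $Cr^\beta$ under Theorem 3.1, by Taylor's formula in $y$, and at most $1/n$ under Assumption 4.1.

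Because $p^{av}$ and $f^{av}$ are densities,

$$\|p^{av}-f^{av}\|_1=2\int(f^{av}-p^{av})_+\le2\int_{-Y}^Y|p^{av}-f^{av}|+2/n.$$

Thus every $\theta\in A\cap\mathcal F$ has $\int_{-Y}^Y|K_b*(p^{av}-f^{av})|>\epsilon/8$ in some box. Reject if $\int_{-Y}^Y|K_b*(\hat P-f^{av})|>\epsilon/16$ in some box.

Under $f_0$ or under any $\theta$, let $W=\int_{-Y}^Y|K_b*(\hat P-E\hat P)|$. By the Cauchy-Schwarz inequality,

$$EW\le\{2Y\|K\|_2^2/(bN_*)\}^{1/2}\le\epsilon/32.$$

In a box with $N'\ge N_*$ observations, changing one response changes $W$ by at most $2\|K\|_1/N'$. The bounded differences inequality gives $P(W>\epsilon/16)\le\exp(-cN_*\epsilon^2)$. Both error probabilities are again at most $e^{-6\Lambda}$. ■

**Proof (Proposition 4.1).**

Only the patch remains to be constructed. Apply Lemma A.1 to the density $f$ in Assumption 4.1, and replace $g$ by $\phi_{\sigma_0}*g$. By the Cauchy-Schwarz inequality,

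$$\frac{(\phi_{\sigma_0}*f)^2}{\phi_{\sigma_0}*g}\le\phi_{\sigma_0}*\frac{f^2}{g},$$

so (A.1) holds for $f_0$ and the new $g$. The new $g$ is still at least $n^{-2}$ on $[-Y,Y]$. As in the proof of Proposition 3.1, it suffices to show that (A.5) has prior probability at least $e^{-\Lambda}$.

By Lemma A.2 with $s=\sigma_0$, each ideal component can be replaced by $\sum_{a=1}^Mp_a\phi_{\sigma_0}(\cdot-\mu_a)$, with $M\le\ell^C$ and $|\mu_a|\le2Y$. The error on $[-Y,Y]$ is at most $n^{-5}$.

Consider one ideal stick, and write $t=V_j^*(x)\le1/2$. Let $P_a=p_1+\dots+p_a$, with $P_0=0$. This stick is exactly equivalent to $M$ consecutive sticks with components $\phi_{\sigma_0}(\cdot-\mu_a)$ and fractions

$$F(t)=\frac{p_at}{1-P_{a-1}t}.$$

Indeed, these sticks have weights $p_at$ and leave the remainder $1-t$. The fractions are not of the form (2.1), but they can be factored by the classical expansion of a power series as a product.

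The series $F_1=F$ has nonnegative coefficients, vanishes at zero, and is less than one on $[0,1)$. Suppose $F_k$ has these properties and has no terms of degree below $k$. Its coefficients then sum to at most one. Let $b_k\in[0,1]$ be its coefficient of $t^k$, and put

$$F_{k+1}=\frac{F_k-b_kt^k}{1-b_kt^k},\qquad\text{so that}\qquad1-F_k=(1-b_kt^k)(1-F_{k+1}).$$

Then $F_{k+1}$ has the same properties and has no terms of degree below $k+1$. In particular, $0\le F_{k+1}(t)\le t^{k+1}$. With $k_n=\lceil10\ell\rceil$ and $t\le1/2$, it follows that

$$\Big|1-F(t)-\prod_{k\le k_n}(1-b_kt^k)\Big|\le n^{-6}.$$

Now $b_kV_j^*(x)^k$ has the form (2.1), with bandwidth $s_j/\sqrt k\ge h/\ell$. Replace the stick with fraction $F$ by these $k_n$ sticks, all with component $\phi_{\sigma_0}(\cdot-\mu_a)$. Doing so for every $j$ and $a$ gives a list of at most $\ell^C$ sticks with single normal components. This list satisfies (A.5) with $n^{-4}$ replaced by $2n^{-5}$.

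The inequalities (A.5) persist when every parameter in the list moves by at most $n^{-C_1}$, for a large constant $C_1$. For each stick, this event has prior probability at least $n^{-C}\exp\{-CY^2-c_2\Psi(2\ell/h)\}$. The product of these probabilities is at least $e^{-\Lambda}$ when $C_0$ is large. ■
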